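\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\hT}{\hat{\boldsymbol{\Theta}}}
\newcommand{\hG}{\hat{\Gamma}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\opnorm}[1]{|\!|\!|#1|\!|\!|_{\infty}}

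\title{A Linear Argument for the Consistent Estimation\\ of Partial Coherence Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial coherence graph of a multivariate point process can be estimated by
minimising a Whittle likelihood with a lasso penalty. Pinkney, Eu\'an, Gibberd and
Shojaie proved that, under an incoherence condition, this estimator is accurate in
every entry and selects no false edges. Their proof follows the standard analysis of
the graphical lasso, which needs a restricted optimisation problem, a series expansion
of the matrix inverse and Brouwer's fixed point theorem. We give a short proof that
needs none of the three. The estimation error satisfies an exact linear equation with
a positive definite operator, and the result follows from a single projection. The
argument also reduces the number of tapers required, and the same equation yields the
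Frobenius norm bound in a few lines.
\end{abstract}

\noindent\textbf{Keywords}\enspace Graphical lasso; Incoherence; Model selection
consistency; Partial coherence; Whittle likelihood.

\section{Introduction}

Let $\mathbf{N}(t)=(N_1(t),\dots,N_p(t))'$, with $p\ge2$, be a stationary point process
observed on $(0,T]$. Write $\boldsymbol{\Lambda}$ for its intensity and
$\boldsymbol{\mu}(u)$ for its covariance density at lag $u$. Its spectrum in the sense
of \cite{bartlett} is
\[
\bS(\omega)=\frac1{2\pi}\Big\{\operatorname{diag}(\boldsymbol{\Lambda})
+\int_{-\infty}^{\infty}e^{-i\omega u}\boldsymbol{\mu}(u)\,du\Big\}.
\]
We fix a frequency at which this Hermitian matrix is positive definite, drop $\omega$
from the notation, and put $\bT^*=\bS^{-1}$. Components $q$ and $r$ have partial
coherence $|\Theta^*_{qr}|^2/(\Theta^*_{qq}\Theta^*_{rr})$. The partial coherence graph
therefore has edge set $E(\bT^*)$, where $E(\bT):=\{(q,r):q\ne r,\ \Theta_{qr}\neq0\}$.

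\cite{pinkney} estimate $\bT^*$ by penalised Whittle likelihood. Their main result,
Proposition~3.3 of that paper, bounds the elementwise error of the Lasso estimator. It
also shows that the estimated graph contains every sufficiently strong edge and no
false one. When the other model constants are bounded, it requires of order
$d^2\log p$ tapers, where $d$ is the maximum degree.

Their proof adapts the primal-dual witness argument of \cite{ravikumar}. One first
solves a second nonlinear problem, restricted to the true graph. The inverse of its
solution is expanded in a matrix power series, the solution is located by Brouwer's
theorem, and a dual certificate then identifies it with the estimator. A similar
analysis for time series appears in \cite{deb}. The fixed point step recurs in
\cite{loh} for nonconvex penalties, and in \cite{graczyk}, who weaken the conditions of
\cite{ravikumar} and treat polyhedral penalties. By comparison, \cite{li} control the
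restricted solution in Frobenius norm, but need a sample size of order $s^2\log p$ for
$s$ non-zero entries. Every proof of the $d^2\log p$ result that we know of passes
through the restricted problem and a fixed point argument.

Here, we work with the estimator $\hT$ itself. The starting point is the identity
\begin{equation}\label{eq:identity}
\bS\,(\hT-\bT^*)\,\hT^{-1}=\bS-\hT^{-1}.
\end{equation}
The optimality conditions make the right-hand side small in every entry, before
anything is known about $\hT-\bT^*$. We hold the factor $\hT^{-1}$ fixed and read
\eqref{eq:identity} as a linear equation for the error. The operator
$\bX\mapsto\bS\bX\hT^{-1}$ is positive definite whatever the data, and on sparse
matrices it is close to the Hessian $\bX\mapsto\bS\bX\bS$. The problem is thus reduced
to one with quadratic loss.

The separate ingredients are not new. Identity \eqref{eq:identity} is the usual formula
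for a difference of inverses. The bound on its right-hand side comes from the box
constraint in the dual of the graphical lasso \citep{banerjee,mazumder}. Our final
step is the projection argument used for the Lasso in linear regression by
\citet[Lemmas 6.1 and 6.2]{vdg}. What we add is the observation that
\eqref{eq:identity} makes this argument available for the log-determinant loss, with no
need to localise the estimator first.

\section{Preliminaries}

For complex matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ denote the maximum and the
sum of the moduli of the entries, and $\opnorm{\cdot}$ the largest row sum of moduli.
The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and
$\langle\bX,\mathbf{Y}\rangle=\Tr\{\bX^H\mathbf{Y}\}$. We set
$\sigma:=\max_qS_{qq}=\|\bS\|_\infty$.

\subsection{Tapered Fourier Coefficients}

As in \cite{pinkney}, we use $m$ non-overlapping rectangular tapers. Put $T'=T/m$ and
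$I_k=((k-1)T',kT']$, and let $a_k$ be the average of $e^{-i\omega t}$ over $I_k$.

\begin{definition}
For $k=1,\dots,m$, the mean-corrected Fourier coefficient is
\[
\bar{\mathbf{d}}_k=\int f_k(t)\,d\mathbf{N}(t),\qquad
f_k(t)=(2\pi T')^{-1/2}(e^{-i\omega t}-a_k)\,1_{I_k}(t).
\]
\end{definition}

The probability statements of \cite{pinkney} concern the limit $T\to\infty$, in which
these coefficients are Gaussian. We adopt the same setting.

\begin{assumption}\label{ass:limit}
As $T\to\infty$ with $p$ and $m$ fixed, $\bar{\mathbf{d}}_1,\dots,\bar{\mathbf{d}}_m$
converge jointly in distribution to independent circular complex Gaussian vectors
$\mathcal{N}_C(0,\bS)$.
\end{assumption}

This is the classical limit theorem of \citet[Theorem 4.2]{brillinger}. For
completeness, Section~\ref{sec:limit} verifies it at $\omega\neq0$ under the usual
cumulant condition.

\subsection{Deviations of the Periodogram}

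The data enter the estimators only through the multi-taper periodogram
$\hS=m^{-1}\sum_{k=1}^m\bar{\mathbf{d}}_k\bar{\mathbf{d}}_k^H$. Throughout, we fix
$\tau>2$ and $c>4\sigma$, and define
\[
\delta:=c\sqrt{\frac{\tau\log p}{m}},\qquad \cE:=\{\|\hS-\bS\|_\infty\le\delta\}.
\]
In particular, one may take the value $c=80\sqrt2\,\sigma$ used by \cite{pinkney}.

\begin{proposition}\label{prop:dev}\textit{Elementwise Deviation Bound.}
Under Assumption~\ref{ass:limit}, if $\delta\le2\sigma$ then
$\mathbb{P}(\cE)>1-8/p^{\tau-2}$ for all sufficiently large $T$.
\end{proposition}

\begin{proof}
See Section~\ref{sec:dev}. The argument is the standard one by polarisation, as in
\cite{bickel}.
\end{proof}

\section{Analysis of the Regularised Estimators}

\begin{definition}
For $\lambda>0$, the Lasso estimator is
\begin{equation}\label{eq:lasso}
\hT:=\arg\min_{\bT=\bT^H\succ0}
\big\{-\log\det\bT+\Tr\{\hS\bT\}+\lambda\|\bT\|_1\big\},
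\end{equation}
and the Ridge estimator is $\hT_R:=(\hS+\lambda\mathbb{I})^{-1}$.
\end{definition}

The objective in \eqref{eq:lasso} is strictly convex. It is at least
$\sum_j(\lambda x_j-\log x_j)$, where the $x_j$ are the eigenvalues of $\bT$, so its
sublevel sets are compact. Hence $\hT$ exists and is unique.

Assumption~\ref{ass:limit} is in force from now on. Each of the three propositions
below implies the one with the same number in \cite{pinkney}. The main result is
Proposition~\ref{prop:main}, and its proof does not use the other two.

\subsection{Error Bounds in Frobenius Norm}

The conditions for these bounds concern the number of edges and the smallest eigenvalue
of the spectrum.
\begin{enumerate}
\item[A1.] $\operatorname{card}E(\bT^*)\le s$.
\item[A2.] $0<\underline{k}\le\phi_{\min}(\bS)\le\bar k<\infty$.
\end{enumerate}

\begin{proposition}\label{prop:ridge}
Assume A2, and let $\lambda=\sqrt p\,\delta/\epsilon$ with $0<\epsilon<1$. If
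$m<pc^2\tau\log p/(\epsilon^2\bar k^2)$, then for every realisation of the data
\[
\|\hT_R-\bT^*\|_F\le\frac{c\tau^{1/2}}{\epsilon\underline{k}^2}\sqrt{\frac{p^2\log p}{m}}.
\]
\end{proposition}

\begin{proof}
See Section~\ref{sec:ridge}.
\end{proof}

\begin{proposition}\label{prop:frob}
Assume A1 and A2, and let $\lambda=\delta/\epsilon$ with $0<\epsilon<1$. Suppose that
$m>\tau\log p\,(p+s)\{18c\bar k/(\epsilon\underline{k}^2)\}^2$. Then, for all
sufficiently large $T$,
\[
\|\hT-\bT^*\|_F\le\frac{9c\tau^{1/2}}{4\epsilon\underline{k}^2}
\sqrt{\frac{(p+s)\log p}{m}}
\]
with probability greater than $1-8/p^{\tau-2}$.
\end{proposition}

\begin{proof}
Take the inner product of \eqref{eq:identity} with the error. The details are in
Section~\ref{sec:frob}.
\end{proof}

The second rate goes back to \cite{rothman}. In \cite{pinkney}, both bounds carry the
constant $36$ in place of $1$ and $9/4$.

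\subsection{Recovery of the Partial Coherence Graph}

Let $\cM=\{(q,r):\Theta^*_{qr}\ne0\}$, which consists of the edges and the diagonal, and
let $\cM^\perp$ be its complement. Let $d$ be the largest number of non-zero entries in
a row of $\bT^*$. The Hessian of the negative Whittle log-likelihood at $\bT^*$ is the
linear map
\[
\Gamma(\bX)=\bS\bX\bS,\qquad \bX\in\mathbb{C}^{p\times p},
\]
which we regard as a $p^2\times p^2$ matrix indexed by pairs $e=(q,r)$. Put
\[
\kappa_S:=\opnorm{\bS},\qquad \kappa_\Gamma:=\opnorm{(\Gamma_{\cM\cM})^{-1}}.
\]
The incoherence condition reads as follows.
\begin{enumerate}
\item[A3.] For some $\alpha\in(0,1]$, we have
$\|\Gamma_{e\cM}(\Gamma_{\cM\cM})^{-1}\|_1\le1-\alpha$ for all $e\in\cM^\perp$.
\end{enumerate}

\begin{remark}
\cite{pinkney} write the Hessian as $\bS\otimes\bS$, as in the real case, and use it
through the relation $\operatorname{vec}(\bS\bX\bS)=\Gamma\operatorname{vec}(\bX)$. We
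take this relation as the definition. For complex $\bS$ and stacking by rows, the
Kronecker form is $\bS\otimes\bS'$. The norm in A3 is the $\ell_1$ norm, as in their
proof and in \cite{ravikumar}.
\end{remark}

\begin{proposition}\label{prop:main}\textit{Elementwise Error and Graph Recovery.}
Assume A3, and let $\lambda=(8c/\alpha)\sqrt{\tau\log p/m}$. Suppose that
\begin{equation}\label{eq:tapers}
m\ge\tau\log p\,\big\{4c\alpha^{-1}(1+8/\alpha)\,d\kappa_S\kappa_\Gamma\big\}^2 .
\end{equation}
Then, for all sufficiently large $T$, the following hold with probability greater than
$1-8/p^{\tau-2}$.
\begin{itemize}
\item[(a)] The error of the Lasso estimator obeys
\[
\|\hT-\bT^*\|_\infty\le r_m:=\frac43\,c\kappa_\Gamma\Big(1+\frac8\alpha\Big)
\sqrt{\frac{\tau\log p}{m}}.
\]
\item[(b)] $E(\hT)\subseteq E(\bT^*)$, and $E(\hT)$ contains every edge $(q,r)$ for
which $|\Theta^*_{qr}|>r_m$.
\end{itemize}
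Moreover, \eqref{eq:tapers} is satisfied whenever
\begin{equation}\label{eq:old}
m>\tau\log p\,\big\{6c(1+8/\alpha)^2d\kappa_S^3\kappa_\Gamma^2\big\}^2 .
\end{equation}
\end{proposition}

\begin{proof}
We solve the linear equation \eqref{eq:identity} on $\cM$ and show that the solution is
the whole error. The argument is given in full in Section~\ref{sec:main}.
\end{proof}

Condition \eqref{eq:old} is one of the three lower bounds that \citet[Proposition
3.3]{pinkney} impose together on $m$. Their conclusions are (a) and (b), for the same
$\lambda$ and with the same probability, but with $2$ in place of $4/3$. Their result
therefore follows in full. The proof also shows that the threshold in
\eqref{eq:tapers} is smaller than that in \eqref{eq:old} by a factor of at least
$144\kappa_S^4\kappa_\Gamma^2\ge144$.

\section{Discussion}

The witness proof needs a fixed point argument because its Taylor remainder is
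quadratic in the unknown error. An inequality of the form $x\le a+Cx^2$ gives no bound
until $x$ is known to be small. In our proof the corresponding term is the product of
the unknown with $\bS-\hT^{-1}$, which is already controlled, so the inequality is
linear and is solved by rearranging. For this it matters that $\hT$ is the unrestricted
estimator. The optimality conditions of the restricted problem control the inverse only
on $\cM$, whereas we use every entry.

On the event $\cE$ the argument is deterministic. It thus applies to any positive
semidefinite estimate of $\bS$ with an elementwise deviation bound, including the
sample covariance matrix of the real graphical lasso. We have not changed the order
$d^2\log p$, and we make no comparison with the refined thresholds of \cite{graczyk}.
Like \cite{pinkney}, we do not quantify how large $T$ must be. A version of
Proposition~\ref{prop:dev} for finite $T$ would do so, with the rest of the proof
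unchanged.

\section*{Supplementary Material}
Complete proofs follow the references.

\begin{thebibliography}{99}

\bibitem[Banerjee et~al.(2008)]{banerjee}
Banerjee, O., El~Ghaoui, L., and d'Aspremont, A. (2008).
Model selection through sparse maximum likelihood estimation for multivariate Gaussian
or binary data. {\em Journal of Machine Learning Research}, 9:485--516.

\bibitem[Bartlett(1963)]{bartlett}
Bartlett, M.~S. (1963). The spectral analysis of point processes.
{\em Journal of the Royal Statistical Society: Series B}, 25(2):264--281.

\bibitem[Bickel and Levina(2008)]{bickel}
Bickel, P.~J. and Levina, E. (2008). Regularized estimation of large covariance
matrices. {\em The Annals of Statistics}, 36(1):199--227.

\bibitem[Brillinger(1972)]{brillinger}
Brillinger, D.~R. (1972). The spectral analysis of stationary interval functions.
{\em Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and
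Probability}, 1:483--513.

\bibitem[Deb et~al.(2024)]{deb}
Deb, N., Kuceyeski, A., and Basu, S. (2024). Regularized estimation of sparse spectral
precision matrices. {\em arXiv:2401.11128}.

\bibitem[Graczyk et~al.(2025)]{graczyk}
Graczyk, P., Ko{\l}odziejek, B., Nakashima, H., and Wilczy\'nski, M. (2025).
From graphical lasso to atomic norms: high-dimensional pattern recovery.
{\em arXiv:2506.13353}.

\bibitem[Li et~al.(2014)]{li}
Li, Y.-H., Scarlett, J., Ravikumar, P., and Cevher, V. (2014). Sparsistency of
$\ell_1$-regularized $M$-estimators. {\em arXiv:1410.7605}.

\bibitem[Loh and Wainwright(2017)]{loh}
Loh, P.-L. and Wainwright, M.~J. (2017). Support recovery without incoherence: a case
for nonconvex regularization. {\em The Annals of Statistics}, 45(6):2455--2482.

\bibitem[Mazumder and Hastie(2012)]{mazumder}
Mazumder, R. and Hastie, T. (2012). The graphical lasso: new insights and alternatives.
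{\em Electronic Journal of Statistics}, 6:2125--2149.

\bibitem[Pinkney et~al.(2024)]{pinkney}
Pinkney, C., Eu\'an, C., Gibberd, A., and Shojaie, A. (2024). Regularised spectral
estimation for high-dimensional point processes. {\em arXiv:2403.12908}.

\bibitem[Ravikumar et~al.(2011)]{ravikumar}
Ravikumar, P., Wainwright, M.~J., Raskutti, G., and Yu, B. (2011). High-dimensional
covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence.
{\em Electronic Journal of Statistics}, 5:935--980.

\bibitem[Rothman et~al.(2008)]{rothman}
Rothman, A.~J., Bickel, P.~J., Levina, E., and Zhu, J. (2008). Sparse permutation
invariant covariance estimation. {\em Electronic Journal of Statistics}, 2:494--515.

\bibitem[van~de Geer and B\"uhlmann(2009)]{vdg}
van~de Geer, S.~A. and B\"uhlmann, P. (2009). On the conditions used to prove oracle
results for the Lasso. {\em Electronic Journal of Statistics}, 3:1360--1392.

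\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\Large Supplementary Material for `A Linear Argument for the\\[2pt]
Consistent Estimation of Partial Coherence Graphs'}
\end{center}

\section{Introduction}

Section~\ref{sec:proofs} proves the four propositions, and Section~\ref{sec:limit}
verifies Assumption~\ref{ass:limit}. The proof of the main result consists of
Sections~\ref{sec:dev}, \ref{sec:linear} and \ref{sec:main}. We write $\bW=\hS-\bS$
throughout.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:dev}}\label{sec:dev}

\begin{proof}
Suppose first that the $\bar{\mathbf{d}}_k$ are exactly independent
$\mathcal{N}_C(0,\bS)$, and put $t=\delta/(2\sigma)\le1$. For a vector $v\neq0$, the
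ratio $v^H\hS v/v^H\bS v$ is the mean of $m$ independent standard exponential
variables. The Chernoff exponents $\pm t-\log(1\pm t)$ are both at least $t^2/4$, so
\[
\mathbb{P}\big(|v^H\bW v|\ge t\,v^H\bS v\big)\le2e^{-mt^2/4}.
\]
Apply this to the non-zero vectors $v_j=\mathbf{e}_q+i^j\mathbf{e}_r$, where
$0\le j\le3$ and $\mathbf{e}_q,\mathbf{e}_r$ range over the standard basis. There are at
most $4p^2$ of them. If none of the exceptional events occurs, then for all $q,r$
\[
|W_{qr}|=\Big|\frac14\sum_{j=0}^3i^{-j}v_j^H\bW v_j\Big|
<\frac t4\sum_{j=0}^3v_j^H\bS v_j=t(S_{qq}+S_{rr})\le\delta .
\]
Since $c>4\sigma$, it follows that
\[
\mathbb{P}(\|\bW\|_\infty\ge\delta)\le8p^2\exp\{-c^2\tau\log p/(16\sigma^2)\}<8/p^{\tau-2}.
\]
The inequality $\|\bW\|_\infty\ge\delta$ defines a closed set of Fourier coefficients.
By Assumption~\ref{ass:limit} and the portmanteau theorem, its probability for the
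point process is also below $8/p^{\tau-2}$ once $T$ is large.
\end{proof}

\subsection{The Linear Equation for the Error}\label{sec:linear}

Put $\Delta=\hT-\bT^*$ and $\bD=\bS-\hT^{-1}$. On the space of all complex $p\times p$
matrices, Hermitian or not, define
\begin{equation}\label{eq:op}
\hG(\bX):=\bS\bX\hT^{-1}=\Gamma(\bX)-\bS\bX\bD .
\end{equation}

\begin{lemma}\label{lem:linear}
We have $\hG(\Delta)=\bD$, and
\begin{equation}\label{eq:pos}
\langle\bX,\hG(\bX)\rangle=\|\bS^{1/2}\bX\hT^{-1/2}\|_F^2>0\qquad\text{for all }\bX\ne0 .
\end{equation}
On the event $\cE$, we also have
\begin{equation}\label{eq:kkt}
\|\bD\|_\infty\le\lambda+\delta,\qquad
\re(\overline{\Delta_e}\,D_e)\le-(\lambda-\delta)|\Delta_e|\quad\text{for }e\in\cM^\perp .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\bS\bT^*=\mathbb{I}$, and the second from cyclicity of
the trace. The subgradient condition for \eqref{eq:lasso} is
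$\hS-\hT^{-1}+\lambda\bZ=0$, where $|Z_e|\le1$ for all $e$ and
$Z_e=\hat\Theta_e/|\hat\Theta_e|$ when $\hat\Theta_e\neq0$. Thus $\bD=-\bW-\lambda\bZ$.
This gives \eqref{eq:kkt}, because $\Delta_e=\hat\Theta_e$ on $\cM^\perp$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ridge}}\label{sec:ridge}

\begin{proof}
The condition on $m$ says that $\lambda>\bar k$, so $\lambda>\underline{k}$. Both
$\hT_R$ and $\bT^*$ then lie between $0$ and $\underline{k}^{-1}\mathbb{I}$ in the
positive semidefinite order. Hence
$\|\hT_R-\bT^*\|_F\le\sqrt p/\underline{k}\le\sqrt p\,\lambda/\underline{k}^2
=p\delta/(\epsilon\underline{k}^2)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:frob}}\label{sec:frob}

\begin{proof}
Put $a=2\lambda\sqrt{p+s}$ and $x=\|\Delta\|_F$. The condition on $m$ gives
$a<\underline{k}/9$. In particular $\delta<\lambda<\underline{k}\le\sigma$, so
Proposition~\ref{prop:dev} applies. Since $\|\hT\|_2\le\underline{k}^{-1}+x$,
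Lemma~\ref{lem:linear} shows that on $\cE$
\[
\frac{\underline{k}\,x^2}{\underline{k}^{-1}+x}\le\langle\Delta,\hG(\Delta)\rangle
=\re\langle\Delta,\bD\rangle\le2\lambda\sum_{e\in\cM}|\Delta_e|\le ax .
\]
Therefore $(\underline{k}-a)x\le a/\underline{k}$, and so
$x\le9a/(8\underline{k}^2)$, which is the stated bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:main}

\begin{proof}
The choice of $\lambda$ and condition \eqref{eq:tapers} say that
\begin{equation}\label{eq:small}
\alpha\lambda=8\delta,\qquad d\kappa_S\kappa_\Gamma(\lambda+\delta)\le\alpha/4 .
\end{equation}
In the first two steps we work on the event $\cE$.

\medskip\noindent\textit{Step 1: solving the equation on $\cM$.}
By \eqref{eq:pos}, the block $\hG_{\cM\cM}$ is invertible. So there is a matrix $\bU$
supported on $\cM$, not necessarily Hermitian, such that $\hG(\bU)_\cM=\bD_\cM$. Put
$b=\|\Gamma(\bU)_\cM\|_\infty$. As $\bU_\cM=(\Gamma_{\cM\cM})^{-1}\Gamma(\bU)_\cM$, the
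definition of $\kappa_\Gamma$ and A3 give
\[
\|\bU\|_\infty\le\kappa_\Gamma b,\qquad
|\Gamma(\bU)_e|\le(1-\alpha)b\quad\text{for }e\in\cM^\perp .
\]
Each row of $\bU$ has at most $d$ non-zero entries. Hence, by \eqref{eq:op},
\eqref{eq:kkt} and \eqref{eq:small},
\[
\|\Gamma(\bU)-\hG(\bU)\|_\infty=\|\bS\bU\bD\|_\infty
\le\kappa_S\,d\,\|\bU\|_\infty\|\bD\|_\infty\le\alpha b/4 .
\]
On $\cM$ this yields $b\le\lambda+\delta+\alpha b/4$, that is,
$b\le(\lambda+\delta)/(1-\alpha/4)$. For $e\in\cM^\perp$ it yields
\begin{equation}\label{eq:off}
|\hG(\bU)_e|\le(1-3\alpha/4)\,b\le(1-\alpha/2)(\lambda+\delta)\le\lambda-\delta ,
\end{equation}
where we used $1-3\alpha/4\le(1-\alpha/2)(1-\alpha/4)$ and then $\alpha\lambda\ge4\delta$.

\medskip\noindent\textit{Step 2: the solution is the whole error.}
The matrix $\hG(\Delta-\bU)=\bD-\hG(\bU)$ vanishes on $\cM$, and $\bU$ vanishes on
$\cM^\perp$. So \eqref{eq:kkt} and \eqref{eq:off} give
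\[
\langle\Delta-\bU,\hG(\Delta-\bU)\rangle
=\sum_{e\in\cM^\perp}\re\big\{\overline{\Delta_e}\,\big(D_e-\hG(\bU)_e\big)\big\}\le0 .
\]
By \eqref{eq:pos}, $\Delta=\bU$. Consequently $\hT$ vanishes on $\cM^\perp$, and
\[
\|\Delta\|_\infty\le\kappa_\Gamma b\le\tfrac43\kappa_\Gamma(\lambda+\delta)=r_m .
\]
If $|\Theta^*_{qr}|>r_m$, this forces $\hat\Theta_{qr}\ne0$. Thus (a) and (b) hold on
$\cE$.

\medskip\noindent\textit{Step 3: the probability and the number of tapers.}
The matrix $\bT^*$ is supported on $\cM$ and satisfies $\Gamma(\bT^*)=\bS$, so
$\|\bT^*\|_\infty\le\kappa_\Gamma\sigma$. Therefore
\[
1=(\bS\bT^*)_{11}\le\kappa_S\kappa_\Gamma\sigma\le\kappa_S^2\kappa_\Gamma .
\]
Together with \eqref{eq:small}, this gives
$\delta\le1/(4\kappa_S\kappa_\Gamma)\le\sigma/4$. Proposition~\ref{prop:dev} now shows
that $\cE$ has the stated probability. Finally, the expression in braces in
\eqref{eq:old} is that in \eqref{eq:tapers} multiplied by
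$\frac32(8+\alpha)\kappa_S^2\kappa_\Gamma\ge12\kappa_S^2\kappa_\Gamma\ge12$. So
\eqref{eq:old} implies \eqref{eq:tapers}.
\end{proof}

\section{Supplementary Material for Section 2}\label{sec:limit}

We recall the cumulant argument of \cite{brillinger} behind
Assumption~\ref{ass:limit}. Let $\omega\ne0$, and let $\mathbf{N}$ be strictly
stationary with moments of all orders. Suppose that its reduced cumulant measures are
finite. This means that, for each $j\ge2$ and $q_1,\dots,q_j$, there is a signed measure
$C_{q_1\dots q_j}$ of finite total variation on $\mathbb{R}^{j-1}$ with
\[
\operatorname{cum}\Big(\int g_1\,dN_{q_1},\dots,\int g_j\,dN_{q_j}\Big)
=\iint g_j(t)\prod_{l<j}g_l(t+u_l)\,dt\,C_{q_1\dots q_j}(du)
\]
for all bounded measurable $g_1,\dots,g_j$ of compact support. In this notation
$2\pi S_{qr}=\int e^{-i\omega u}C_{qr}(du)$.

Each $f_k$ has integral zero, so $\bar{\mathbf{d}}_k$ is centred. Also, $f_k$ is bounded
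by $2(2\pi T')^{-1/2}$ and supported on an interval of length $T'$. Every joint cumulant
of order $j\ge3$ of the coefficients and their conjugates is therefore
$O((T')^{1-j/2})$, and tends to zero. Since $|a_k|\le2/(|\omega|T')$, for each fixed $u$
we have
\[
\int f_k(t+u)\overline{f_l(t)}\,dt\to\frac{1_{\{k=l\}}}{2\pi}e^{-i\omega u},\qquad
\int f_k(t+u)f_l(t)\,dt\to0,
\]
and both integrals are bounded by $2/\pi$. Dominated convergence gives
$\mathbb{E}\,\bar{\mathbf{d}}_k\bar{\mathbf{d}}_l^H\to1_{\{k=l\}}\bS$ and
$\mathbb{E}\,\bar{\mathbf{d}}_k\bar{\mathbf{d}}_l'\to0$. All cumulants thus converge to
those of independent $\mathcal{N}_C(0,\bS)$ vectors, and Assumption~\ref{ass:limit}
follows by the method of moments. The same calculation applies when the coefficients are
evaluated at Fourier frequencies tending to $\omega$.

\end{document}
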